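# Certified ℓ₂ Robustness of Uniformly Smoothed Integrated Gradients: A Sharp 1/log²L Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform smoothing over an ℓ₂ ball certifies an attribution once its norm is bounded, and integrated gradients (IG) are regarded as bounded because they are complete. However, completeness controls only the sum of the entries. The norm can be of the order of the Lipschitz constant $L$ of the network, and the certified radius is then of order $1/L$. We ask how large a radius uniformly smoothed IG really admits for classifiers with outputs in $[0,1]$. We prove a cosine certificate that depends on $L$ only through $\log L$. When the baseline lies outside the smoothing ball, the optimal radius is asymptotic to an explicit constant divided by $\log^2L$. The constant is an integral over the silhouette of the ball as seen from the baseline. When the baseline lies inside the ball, a radius of order $1/\log L$ is certified. Finally, among all convex smoothing regions, the axis-parallel boxes are exactly those that make smoothed IG Lipschitz with a constant of order $\log L$.

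## 1 Introduction

Attributions are used to audit the decisions of neural networks, but a small change of the input can alter an attribution while the prediction stays fixed [4, 5]. Wang and Kong [1] defend against such attacks by averaging an attribution $g$ over an ℓ₂ ball of radius $r$. If $\|g\|\le M$, an attack moves the average $h$ by at most $MV_U/V_{\mathcal S}$. Here $V_{\mathcal S}$ is the volume of the ball and $V_U$ is the volume of its symmetric difference with the shifted ball. They apply this bound to IG, which they consider well bounded on account of completeness.

Completeness does not supply such an $M$. Take one neuron $f(y)=\mathrm{clip}_{[0,1]}(\frac12+L\,w\cdot y)$ with $\|w\|=1$. On the hyperplane $w\cdot y=0$ its IG is the entrywise product $L\,w\odot y$. The entries sum to zero, while the norm grows linearly in $L$. A certificate based on $M$ therefore gives a radius of order $1/L$, and the usual bounds on $L$ are exponential in the depth.

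This leaves open whether the loss belongs to the proof or to the smoothed attribution. Let $\mathcal F_L$ be the set of $L$-Lipschitz functions $f:\mathbb R^d\to[0,1]$, and let $h_f$ be the uniformly smoothed IG of $f$. For an observed attribution $h_0\ne0$ and a threshold $T\in(0,1)$, the best radius that can be certified is

$$
\epsilon_L^*=\sup\big\{\epsilon:\ \cos(h_0,h_f(x+\delta))\ge T\ \text{ whenever } f\in\mathcal F_L,\ h_f(x)=h_0,\ \|\delta\|\le\epsilon\big\}.\tag{1}
$$

We read $\cos(a,b)\ge T$ as $a\cdot b\ge T\|a\|\|b\|$. Our contributions are the following.

- We give a non-asymptotic certificate in which $\log L$ replaces $L$ (Theorem 1).
- For inputs outside the ball around the baseline, we find the limiting set of displacements that attacks can produce, and deduce the exact asymptotics of $\epsilon_L^*$ (Theorem 2 and Corollary 1).
- We show that boxes are the only convex smoothing regions with a Lipschitz certificate of order $\log L$ (Theorem 3).

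Section 2 reviews earlier work. Section 3 introduces a formula for smoothed IG, and Section 4 states the certificates. Section 5 treats Monte Carlo evaluation, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related works

### 2.1 Attribution methods

IG and its completeness are due to Sundararajan et al. [2], and averaging attributions over input noise to Smilkov et al. [3]. Lundstrom et al. [7] show that unsmoothed IG can fail to be Lipschitz for ReLU networks, and bound its Lipschitz constant when $\nabla f$ is Lipschitz. Writing a ball average of gradients as a sphere average of values is a standard device [14]. Cai and Wunder [15] estimate a path attribution from function values alone.

### 2.2 Attribution attacks and defenses

Attacks on the input were introduced in [4, 5]. Anders et al. [6] manipulate explanations by editing the model away from the data. Our extremal classifiers use that idea, with the edit confined to a small neighbourhood of the baseline.

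### 2.3 Randomized smoothing

Smoothing certifies labels [12], and against infinitesimal ℓ₂ attacks on labels the ball is the best region of a given volume [13]. For Gaussian-smoothed saliency, there are Lipschitz bounds in terms of $\sup\|\nabla f\|$ [9] and of $\sup|f|$ [8]. Theorem 2 shows that the latter has no analogue for uniformly smoothed IG. Other certificates concern Gaussian averages of saliency maps transformed into $[0,1]^d$ [10] or of feature vectors [11]. For uniformly smoothed IG, the only earlier certificate we know is that of [1].

Two classical ideas lie behind our analysis. Averages of line integrals with one fixed endpoint lead to singular integrals, as in Bogovskiĭ's operator [16]. Singular integrals of bounded functions grow only logarithmically in a stronger norm [17]. We use no theorem from these works. Our main concern is the additional effect of the sharp boundary of the smoothing region.

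## 3 Uniformly smoothed integrated gradients

We place the baseline at $0$ and write $\|\cdot\|$ for the ℓ₂ norm. For $f\in\mathcal F_L$, let

$$
g(y)=y\odot\int_0^1\nabla f(\alpha y)\,d\alpha,\qquad h(x)=h_f(x)=\mathbb E\,g(x+\eta),
$$

where $\eta$ is uniform on the ball $\mathcal B(0;r)$. By the theorems of Rademacher and Fubini, $g(y)$ is defined and sums to $f(y)-f(0)$ for almost every $y$. ReLU networks are thus included.

Throughout, $u$ is uniform on the unit sphere, $Y=x+ru$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, the space of vectors with sum zero.

**Lemma 1.** *We have $\mathbf 1\cdot h(x)=\mathbb Ef(x+\eta)-f(0)$ and*

$$
\Pi h(x)=\frac dr\int_0^1\mathbb E\big[f(\alpha Y)\,\Pi(u\odot Y)\big]\,\frac{d\alpha}{\alpha}.\tag{2}
$$

*The two sides of (2) agree for each $\alpha$ separately, and any constant may be subtracted from $f$.*

So completeness takes care of one component of $h$. The other $d-1$ components receive a bounded contribution from each dyadic range of $\alpha$, and about $\log L$ ranges matter.

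## 4 Certifying the cosine similarity of smoothed IG

### 4.1 Reformulation along rays

An attack moves the sphere in (2) to points where $f$ may take unrelated values. For the smoothed saliency map $\frac dr\mathbb E[f(Y)u]$ this is fatal. If $f(y)=\frac12+\frac12\mathrm{clip}_{[-1,1]}(L(\|y-x\|-r))$, that map vanishes at $x$ but tends to $v/(2r)$ at $x+v/L$, for any unit vector $v$.

IG also integrates along rays from the baseline. A shift of the sphere splits into a slide along the sphere and a slide along the ray, and both can be integrated by parts. The splitting fails only where the ray is tangent to the sphere, that is, on the *silhouette*

$$
\Sigma=\{u:\ \|u\|=1,\ u\cdot(x+ru)=0\}.
$$

This set is a $(d-2)$-sphere if $\|x\|>r$ and is empty if $\|x\|<r$.

### 4.2 Lower bound of cosine similarity

Let $\sigma=r/\sqrt d$ be the noise level per coordinate, and put

$$
A=1+\frac{\|x\|_\infty}{\sigma},\qquad \Lambda=1+\log_+(L\sigma),\qquad \gamma=\Big(1-\frac{r^2}{(\|x\|+\epsilon)^2}\Big)_+^{d/4}.
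$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge8$, $f\in\mathcal F_L$, $x\in\mathbb R^d$ and $\|\delta\|\le\epsilon\le\sigma$,*

$$
\|h(x+\delta)-h(x)\|\le B:=CA\Lambda\Big(\frac\epsilon\sigma+\gamma\sqrt{\frac\epsilon\sigma}\Big).\tag{3}
$$

*If $B<\|h(x)\|$, then $\cos(h(x),h(x+\delta))\ge\sqrt{1-B^2/\|h(x)\|^2}$.*

Four comments explain the statement.

1. Put $m=\|h(x)\|\sqrt{1-T^2}$. For an absolute $c>0$, the threshold $T$ is certified whenever
$$
\epsilon\le c\,\sigma\min\Big\{1,\ \frac m{A\Lambda},\ \Big(\frac m{\gamma A\Lambda}\Big)^2\Big\}.
$$
2. For layers of bounded norm, $\log L$ is at most linear in the depth. The certified radius thus decays at most quadratically in the depth, instead of exponentially.
3. If $\|x\|+\epsilon\le r$, then $\gamma=0$ and a radius of order $1/\log L$ is certified. In general $\gamma\le\exp(-r^2/4\bar x^2)$ with $\bar x=(\|x\|+\epsilon)/\sqrt d$. The square-root term is therefore damped once $r$ exceeds a few times the root-mean-square pixel value.
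4. In [1], a displacement bound $B$ is converted into the cosine $\|h\|/\sqrt{\|h\|^2+B^2}$. That is the value for a displacement perpendicular to $h$. The minimum over all displacements is the smaller value used here.

### 4.3 The optimal radius

Let $\|x\|>r$, and let $\mathbb E_\Sigma$ denote the uniform average over $u\in\Sigma$. Put

$$
c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)},\qquad \kappa=\frac{2\sqrt2\,d\,c_d}{r^{3/2}}\Big(1-\frac{r^2}{\|x\|^2}\Big)^{(d-2)/2}.
$$

For a unit vector $v$, let $\mathcal Z_v$ be the symmetric compact convex set with support function

$$
H(a,v)=\kappa\,\mathbb E_\Sigma\Big[\,|a\cdot(u\odot Y)|\,\sqrt{|u\cdot v|}\,\Big].\tag{4}
$$

**Theorem 2.** *Fix $x$ with $\|x\|>r$ and at least three nonzero coordinates. Then each $\mathcal Z_v$ is a neighbourhood of $0$ in $\mathbf 1^\perp$. Let $L\to\infty$, and let $\delta_L=\epsilon_Lv_L$ with unit vectors $v_L\to v$ and $\sqrt{\epsilon_L}\log L\to s<\infty$.*

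*(i) For any $f_L\in\mathcal F_L$, the distance from $h_{f_L}(x+\delta_L)-h_{f_L}(x)$ to $s\mathcal Z_v$ tends to $0$.*

*(ii) Let $s>0$, $z\in s\mathcal Z_v$ and $\rho_0>0$, and let $f_0:\mathbb R^d\to[0,1]$ be any Lipschitz function. For large $L$ there is $f_L\in\mathcal F_L$, equal to $f_0$ at $0$ and outside $\mathcal B(0;\rho_0)$, such that*

$$
h_{f_L}(x)=h_{f_0}(x),\qquad h_{f_L}(x+\delta_L)\to h_{f_0}(x)+z.
$$

Taking $s$ large in (ii), any target attribution with the correct sum is approached at distance $O(1/\log^2L)$. The predictions away from the baseline do not change.

**Corollary 1.** *Let $x$ be as in Theorem 2, and let $h_0=h_{f_0}(x)\neq0$ for some Lipschitz $f_0:\mathbb R^d\to[0,1]$. As $L\to\infty$,*

$$
\epsilon_L^*=(1+o(1))\,\frac{(1-T^2)\,\|h_0\|^2}{H_*^2\,\log^2L},
$$

*where $H_*>0$ is the maximum of $H(a,v)$ over unit vectors $a,v$ with $\cos(a,h_0)=\sqrt{1-T^2}$.*

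The dependence of (3) on the dimension is also sharp. For $x=\mathbf 1$, $r\le1$ and $d\ge8$, Appendix A.3 shows that $\max_{a,v}H(a,v)\ge c\,\sigma^{-3/2}$ over unit vectors, with $c$ absolute. The coefficient of $\Lambda\sqrt\epsilon$ in (3) is then at most $2C\sigma^{-3/2}$.

### 4.4 Alternative smoothing regions

Now let $\eta$ be uniform on an arbitrary convex body $\mathcal S\subset\mathbb R^d$, where $d\ge2$.

**Theorem 3.** *The following are equivalent.*

*(a) For each $R$ there is $C_R$ such that $\|h_f(x)-h_f(\tilde x)\|\le C_R\|x-\tilde x\|\log L$ for all $L\ge2$, $f\in\mathcal F_L$ and $\|x\|,\|\tilde x\|\le R$.*

*(b) $\mathcal S$ is a product of intervals.*

*For $\mathcal S=[-\beta,\beta]^d$, the Lipschitz constant of $h_f$ on $\|x\|_\infty\le R$ is at most $Cd\,\beta^{-1}(1+R/\beta)(1+\log_+(L\beta))$, with $C$ absolute.*

Hence, for large $L$ and inputs as in Theorem 2, a cube certifies a larger ℓ₂ radius than the ℓ₂ ball. This is the opposite of the situation for labels [13].

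## 5 Evaluation of the smoothed attribution

A single sample of $g$ can have norm of order $L$. Formula (2) gives an estimator without this defect. Fix $0<\tau<L\sigma A$ and put $\alpha_0=\tau/(L\sigma A)$. Draw $u$, $\eta$ and $\alpha$ independently, with $\log\alpha$ uniform on $[\log\alpha_0,0]$, and set

$$
\hat h=\frac dr\log\frac1{\alpha_0}\,\Big(f(\alpha Y)-\frac12\Big)\Pi(u\odot Y)+\frac{f(x+\eta)-f(0)}d\,\mathbf 1 .
$$

**Proposition 1.** *For smoothing over the ball, the mean of $n$ independent copies of $\hat h$ estimates $h(x)$ with root-mean-square error at most $\tau+\big(1+\sqrt d\,A\log(1/\alpha_0)\big)/\sqrt n$.*

The number of forward passes thus grows only as $\log^2L$, and no backward pass is needed.

## 6 Conclusion and limitations

Completeness alone certifies no positive radius for uniformly smoothed IG at the inputs of Theorem 2. A very weak Lipschitz bound is enough, however. The optimal radius has order $1/\log^2L$, with a constant determined by the silhouette of the ball.

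These are worst-case results, and we report no experiments on trained networks. The constant in Theorem 1 has not been evaluated. The certificates concern the exact path integral, which Section 5 estimates, and not a Riemann sum on a fixed grid. The bound for the cube carries an extra factor $d$, so its advantage is proved only for very large $L$.

## References

[1] F. Wang and A. W.-K. Kong. Certified ℓ₂ attribution robustness via uniformly smoothed attributions. arXiv:2405.06361, 2024.

[2] M. Sundararajan, A. Taly and Q. Yan. Axiomatic attribution for deep networks. ICML, 2017.

[3] D. Smilkov et al. SmoothGrad: removing noise by adding noise. arXiv:1706.03825, 2017.

[4] A. Ghorbani, A. Abid and J. Zou. Interpretation of neural networks is fragile. AAAI, 2019.

[5] A.-K. Dombrowski et al. Explanations can be manipulated and geometry is to blame. NeurIPS, 2019.

[6] C. Anders et al. Fairwashing explanations with off-manifold detergent. ICML, 2020.

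[7] D. Lundstrom, T. Huang and M. Razaviyayn. A rigorous study of integrated gradients method and extensions to internal neuron attributions. ICML, 2022.

[8] Z. Wang et al. Smoothed geometry for robust attribution. NeurIPS, 2020.

[9] S. Agarwal et al. Towards the unification and robustness of perturbation and gradient based explanations. ICML, 2021.

[10] A. Levine, S. Singla and S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.

[11] S. Xia et al. Feature-space smoothing: certified robustness of deep representations. arXiv:2601.16200, 2026.

[12] J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[13] G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.

[14] A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

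[15] Y. Cai and G. Wunder. On gradient-like explanation under a black-box setting. arXiv:2308.09381, 2023.

[16] M. E. Bogovskiĭ. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. Soviet Math. Dokl. 20, 1979.

[17] J. T. Beale, T. Kato and A. Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. Comm. Math. Phys. 94, 1984.

## A Proofs

For $a\in\mathbb R^d$ we write $D=\mathrm{diag}(a)$. Mollification preserves $\mathcal F_L$, and the gradients converge boundedly almost everywhere, so $h$ converges pointwise. In the upper bounds of Theorems 1 and 3 we may therefore take $f$ smooth.

### A.1 Proof of Lemma 1

The first identity is completeness, averaged over $\eta$. For $a\perp\mathbf 1$, the field $Dy$ has zero divergence, so
$$Dy\cdot\nabla f(\alpha y)=\alpha^{-1}\operatorname{div}\big(f(\alpha y)Dy\big).$$
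By the divergence theorem, its mean over $\mathcal B(x;r)$ is $\frac d{r\alpha}\mathbb E[f(\alpha Y)\,u\cdot DY]$. This is (2) tested against $a$. Constants may be subtracted because $\mathbb E[u\odot Y]=\frac rd\mathbf 1$. ∎

### A.2 Proof of Theorem 1

Here $C$ denotes absolute constants. Rescaling the input space leaves IG and all quantities in (3) unchanged, so take $r=1$. Put $t=\epsilon\sqrt d\in(0,1]$ and $v=\delta/\|\delta\|$. We write $\partial_v$ for the derivative in the centre $x$, and use
$$\partial_v\,\mathbb EG(x+\eta)=d\,\mathbb E[G(Y)\,u\cdot v].\tag{5}$$

By (5) and Lemma 1, the component of $h$ along $\mathbf 1/\sqrt d$ changes by at most $\epsilon\le t$. It remains to treat $a\cdot h$ for a unit vector $a\perp\mathbf 1$.

Fix $A$, $\gamma$ and $N=1+(\|x\|+\epsilon)/\sqrt d$ at their values for the original input. From now on $x$ ranges over the segment between the two inputs. On this segment, $\|x\|_\infty\le A/\sqrt d$, and $\mu=\|x\|/\sqrt d$ satisfies $1+\mu\le N\le2(1+\mu)$.

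**Step 1: small scales.** Let $\alpha_0=\min(1,\sqrt d/L)$. The range $\alpha\le\alpha_0$ contributes $\mathbb EG(x+\eta)$ to $a\cdot h$, where $|G(y)|\le\sqrt d\,\|Dy\|$. Since $\mathbb E\|DY\|^2\le2A^2/d$, (5) and Cauchy–Schwarz bound its derivative by $CA\sqrt d$. This part therefore changes by at most $CAt$.

**Step 2: cutting out the silhouette.** Put $F=f-\frac12$ and
$$w=d\,u\cdot DY,\qquad q=u\cdot Y=1+x\cdot u,\qquad k(q)=\frac q{q^2+N^2t}.$$
By Lemma 1, the range $\alpha\ge\alpha_0$ contributes $I_1+I_2$, where
$$
I_1=\int_{\alpha_0}^1\mathbb E[F(\alpha Y)\,wqk]\frac{d\alpha}\alpha,\qquad I_2=\int_{\alpha_0}^1\mathbb E[F(\alpha Y)\,w(1-qk)]\frac{d\alpha}\alpha .
$$

Let $b=u\cdot v$ and $\xi=qv-bY$. Then $\xi\cdot u=0$, so $\xi$ is tangent to the sphere, and its spherical divergence is $-(d-1)b$. From $qv=bY+\xi$ we get
$$q\,\partial_vF(\alpha Y)=b\,\alpha\partial_\alpha F(\alpha Y)+\xi\cdot\nabla_uF(\alpha Y).$$
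Integrate the first term in $\alpha$, and the second by parts on the sphere. This gives
$$
\partial_vI_1=\mathbb E\big[wkb\,(F(Y)-F(\alpha_0Y))\big]+\int_{\alpha_0}^1\mathbb E[F(\alpha Y)K]\frac{d\alpha}\alpha,\tag{6}
$$
with $K=\partial_v(wqk)-\operatorname{div}(wk\xi)$. We have
$$\partial_vq=b,\qquad \xi\cdot\nabla_uq=\xi\cdot x,\qquad \xi\cdot\nabla_uw=d\,\xi\cdot DY+q\,\partial_vw-bw,$$
and hence
$$
K=k\,\big[(d+1)bw-d\,\xi\cdot DY\big]+k'\,w\,\big[qb-\xi\cdot x\big].\tag{7}
$$

**Step 3: conditional moments.** Write $x=\|x\|e$ with $e$ a unit vector, and
$$u=\frac z{\sqrt d}\,e+\sqrt{1-z^2/d}\;\omega,$$
where $\omega$ is uniform on the unit sphere of $e^\perp$. Then $q=1+\mu z$. Let $Z=1+|z|$, and let $[\,\cdot\,]_z$ be the $L^2$ norm conditional on $z$.

Every fixed vector $p$ satisfies $[p\cdot u]_z\le2\|p\|Z/\sqrt d$. The compression $D'$ of $D$ to $e^\perp$ has trace $-e\cdot De$, so
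$$\mathbb E(\omega\cdot D\omega)^2=\frac{(\operatorname{tr}D')^2+2\|D'\|_F^2}{d^2-1}\le\frac3{d^2-1}.$$
Expanding $u\cdot Du$ now gives $[u\cdot Du]_z\le CZ^2/d$. Together with $\|Dx\|\le A/\sqrt d$, $|q|\le NZ$ and $\|x\|,\|Y\|\le N\sqrt d$, this yields
$$
[b]_z\le\frac{2Z}{\sqrt d},\qquad [DY]_z\le\frac{CAZ}{\sqrt d},\qquad [w]_z\le CAZ^2,\qquad [\xi]_z\le CNZ .
$$
By (7) and Cauchy–Schwarz,
$$\mathbb E\big[\,|K|+|wkb|\ \big|\ z\big]\le CA\sqrt d\,Z^3\big(N|k|+N^2|k'|\big).$$

Put $\zeta=q/N$. Then
$$N|k|\le(\zeta^2+t)^{-1/2},\qquad N^2|k'|\le(\zeta^2+t)^{-1},\qquad 1-qk=\frac t{\zeta^2+t}.$$
Since $\Lambda=1+\log(1/\alpha_0)$, we obtain from (6)
$$
|\partial_vI_1|\le CA\Lambda\sqrt d\,J,\qquad |I_2|\le CA\Lambda\,tJ,\qquad J=\mathbb E\Big[Z^3\Big(1+\frac1{\zeta^2+t}\Big)\Big].\tag{8}
$$

**Step 4: the bound $J\le C(1+\gamma/\sqrt t)$.** Since $\mathbb EZ^3\le C$, only the event $|\zeta|\le\frac14$ needs attention. There $1=q-\mu z\le N/4+\mu|z|$. With $N\le2+2\mu$, this gives $N\le4\mu Z$.

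Let $\varphi(z)=(1-z^2/d)_+^{d/8}$. For $d\ge8$, the density of $z$ is at most
$$(1-z^2/d)_+^{(d-3)/2}\le\varphi(z)^2e^{-z^2/16}.$$
The inequality $ny(1-y)^{n-1}\le1$, valid for $n\ge1$ and $y\in[0,1]$, gives $|\varphi'|\le\min(|z|/4,\,2/|z|)\le1$. Also $\varphi(-1/\mu)^2\le\gamma$ and $z+1/\mu=N\zeta/\mu$. Hence $\varphi(z)^2\le2\gamma+32Z^2\zeta^2$ on our event.

Passing from $z$ to $\zeta$ multiplies the density by $N/\mu\le4Z$. The density of $\zeta$, weighted by $Z^3$, is therefore at most $C(\gamma+\zeta^2)$ on $|\zeta|\le\frac14$. Finally,
$$\int_{-1/4}^{1/4}\frac{\gamma+\zeta^2}{\zeta^2+t}\,d\zeta\le\frac{\pi\gamma}{\sqrt t}+\frac12 .$$

Now integrate the first bound in (8) along the segment, and apply the second at its two ends. The total change is at most $CA\Lambda(t+\gamma\sqrt t)$, which is (3). The cosine bound follows because the ball $\mathcal B(h(x);B)$ subtends the half-angle $\arcsin(B/\|h(x)\|)$ at the origin. ∎

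### A.3 Proofs of Theorem 2 and Corollary 1

Constants may now depend on $d$, $r$ and $x$. Let $\ell=\sqrt{\|x\|^2-r^2}$. On $\Sigma$ we have $\|Y\|^2=x\cdot Y=\ell^2$.

**Lemma 2.** *The vectors $u\odot Y$ with $u\in\Sigma$ span $\mathbf 1^\perp$.*

*Proof.* Their entries sum to $u\cdot Y=0$. Suppose that $a$ is orthogonal to all of them, and put $Q=\ell^2I-xx^\top$. On $\Sigma$ we have $QY=\ell^2ru$, so $Y^\top DQY=0$.

The lines through these points $Y$ make up the null cone of $Q$, and $Q$ is nondegenerate and indefinite. A quadratic form that vanishes on such a cone is a multiple of $Q$. Thus $DQ+QD=2cQ$ for some $c$, and $a'=a-c\mathbf 1$ satisfies $(a'_i+a'_j)Q_{ij}=0$ for all $i,j$.

If $x_i=0$, then $Q_{ii}\neq0$ and $a_i'=0$. On the support of $x$ we have $a_i'+a_j'=0$ for $i\ne j$. The support has at least three elements, so $a'=0$. ∎

Since $u\cdot v\neq0$ almost everywhere on $\Sigma$, Lemma 2 shows that $\mathcal Z_v$ is a neighbourhood of $0$ in $\mathbf 1^\perp$.

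**Projection onto directions.** For $x'$ near $x$, define a vector measure of total mass zero on the unit sphere by
$$\nu_{x'}(\phi)=\frac dr\,\mathbb E\big[\phi(Y'/\|Y'\|)\,\Pi(u\odot Y')\big],\qquad Y'=x'+ru.$$
Put $\ell'=\sqrt{\|x'\|^2-r^2}$ and $\psi_{x'}(\theta)=x'\cdot\theta-\ell'$. When $\psi_{x'}(\theta)>0$, the ray in direction $\theta$ meets the sphere around $x'$ at the distances
$$\rho_\pm=x'\cdot\theta\pm\sqrt\Delta,\qquad \Delta=(x'\cdot\theta)^2-\ell'^2 .$$
The normals $u_\pm=(\rho_\pm\theta-x')/r$ satisfy $|u_\pm\cdot\theta|=\sqrt\Delta/r$. So, relative to the uniform probability measure, $\nu_{x'}$ has density $\Psi^++\Psi^-$ on this cap, where
$$\Psi^\pm=d\,r^{1-d}\rho_\pm^{d-1}\,\Pi(u_\pm\odot\rho_\pm\theta)\,\Delta^{-1/2}.$$
Odd powers of $\sqrt\Delta$ cancel in the numerator of the sum. Therefore
$$\Psi^++\Psi^-=G(x',\theta)\,(\psi_{x'})_+^{-1/2},\tag{9}$$
with $G$ smooth near the closed cap, and with the convention $y_+^{-1/2}=0$ for $y\le0$. For $x'=x$, the rim of the cap consists of the points $\theta=Y/\ell$ with $u\in\Sigma$. There $G=\sqrt2\,d\,r^{1-d}\ell^{d-3/2}\,u\odot Y$.

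**Lemma 3.** *Let $\epsilon\to0$, $v'\to v$ and $x'=x+\epsilon v'$. Give $\theta$ the coordinates $(\lambda,u)\in\mathbb R\times\Sigma$, where $\lambda=\ell\psi_x(\theta)/(r\epsilon)$ and $u$ has the same azimuth around $x$ as $\theta$. Then $\epsilon^{-1/2}(\nu_{x'}-\nu_x)$ converges in total variation to*
$$\nu_\infty=\frac\kappa2\,(u\odot Y)\big[(\lambda+u\cdot v)_+^{-1/2}-\lambda_+^{-1/2}\big]\,d\lambda\,du,$$
*where $du$ is the uniform probability measure on $\Sigma$.*

*Proof.* The density of $\psi_x(\theta)$ is bounded, and it is continuous at $0$ with value $c_dr^{d-3}\|x\|^{2-d}$. Multiplying this value by $G$ on the rim and by the scaling factor $\sqrt{r/\ell}$ gives $\frac\kappa2\,u\odot Y$.

We have $\psi_{x'}-\psi_x=\epsilon\,v'\cdot(\theta-x/\ell)+O(\epsilon^2)$, with an error independent of $\theta$. On the rim, $\theta-x/\ell=ru/\ell$. Hence, on $|\lambda|\le M$, the function $\ell\psi_{x'}/(r\epsilon)$ converges uniformly to $\lambda+u\cdot v$, and its $\lambda$-derivative converges uniformly to $1$. By (9), the rescaled densities converge almost everywhere on this set and are bounded in $L^{3/2}$. So they converge in $L^1$ there.

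For large $M$, both measures vanish on $\lambda<-M$. On $\lambda>M$, the densities (9) differ by at most $C\epsilon\,\psi_x^{-3/2}$, which integrates to $O(\sqrt{\epsilon/M})$. Let $M\to\infty$. ∎

For every real $b$ we have $\int|(\lambda+b)_+^{-1/2}-\lambda_+^{-1/2}|\,d\lambda=4\sqrt{|b|}$. Thus
$$\tfrac12\|a\cdot\nu_\infty\|_{TV}=H(a,v).\tag{10}$$
It follows that $\mathcal Z_v$ is the closure of the set of values $\nu_\infty(\Phi)$, taken over compactly supported Lipschitz $\Phi$ with $|\Phi|\le\frac12$.

**Proof of (i).** We may assume $\rho_0<\|x\|-r$. Subtract $f(0)$ in (2) and substitute $\rho=\alpha\|Y'\|$. This gives
$$
\Pi h_f(x')=\int_0^{\rho_0}\nu_{x'}\big(f(\rho\,\cdot)\big)\frac{d\rho}\rho+R_f(x').\tag{11}
$$
Here $R_f(x')$ is the integral of $f(\rho\theta)-f(0)$ against the kernel $\rho^{-1}\sum_\pm\Psi^\pm\,1\{\rho_0<\rho<\rho_\pm\}$. As $x'\to x$, this kernel converges almost everywhere and is bounded in $L^{3/2}$, so it converges in $L^1$. Hence $R_f(x')-R_f(x)\to0$ uniformly over $f$ with values in $[0,1]$. By Lemma 1, the same holds for the change in $\mathbf 1\cdot h_f$.

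The function $f(\rho\,\cdot)$ has oscillation at most $\min(1,2L\rho)$, and the measures have mass zero. Therefore, uniformly over $f\in\mathcal F_L$ and unit vectors $a$,
$$a\cdot\big(h_f(x+\delta_L)-h_f(x)\big)\le\tfrac12\|a\cdot(\nu_{x+\delta_L}-\nu_x)\|_{TV}\,(\log L+O(1))+o(1).$$
By Lemma 3 and (10), the right side tends to $sH(a,v)$. ∎

**Proof of (ii).** By a diagonal argument, it suffices to treat $z=s\,\nu_\infty(\Phi)$ with $\Phi$ as after (10). Through the coordinates of Lemma 3, $\Phi$ defines a function $\phi_L$ on the sphere. Its Lipschitz constant is $O(1/\epsilon_L)=O(\log^2L)$, and (9) gives $\nu_x(\phi_L)=O(\sqrt{\epsilon_L})$.

Let $\chi_1$ and $\chi_2$ be trapezoidal functions of $\log\rho$, with height $1$ and slopes $\pm1$. Their supports are $\log^3L/L\le\rho\le1/\log L$ and $1/\log L\le\rho\le\rho_0/2$, respectively. Their integrals against $d\rho/\rho$ satisfy $m_1\sim\log L$ and $m_2\to\infty$. For $\rho\le\rho_0/2$, define
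$$f_L(\rho\theta)=\tfrac12+\big(f_0(0)-\tfrac12\big)(1-L\rho)_++\chi_1\,\phi_L(\theta)+\chi_2\,\tilde\phi_L(\theta),$$
with $\tilde\phi_L$ chosen below. On $\rho_0/2\le\rho\le\rho_0$, use a Lipschitz interpolation between $\frac12$ and $f_0$ that does not depend on $L$. Beyond $\rho_0$, use $f_0$.

Radial terms contribute nothing to the integral in (11). So $\Pi h_{f_L}(x)$ equals $m_2\,\nu_x(\tilde\phi_L)$ plus a bounded vector that does not depend on $\tilde\phi_L$.

By (9) and Lemma 2, $a\cdot\nu_x\ne0$ for every nonzero $a\perp\mathbf 1$. Hence $\nu_x$ maps some fixed finite-dimensional space of smooth functions onto $\mathbf 1^\perp$. Choose $\tilde\phi_L$ in this space, with $C^1$ norm $O(1/m_2)$, so that $\Pi h_{f_L}(x)=\Pi h_{f_0}(x)$. The sums of the entries agree by Lemma 1, so $h_{f_L}(x)=h_{f_0}(x)$.

For large $L$, the three nonconstant terms are supported on non-overlapping ranges of $\rho$ and are bounded by $\frac12$. Their Lipschitz constants are at most $L/2$, $O(L/\log L)$ and $O(\log L)$. Thus $f_L\in\mathcal F_L$. Finally, (11) and Lemma 3 give
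$$h_{f_L}(x+\delta_L)-h_{f_L}(x)=m_1(\nu_{x+\delta_L}-\nu_x)(\phi_L)+o(1)\to s\,\nu_\infty(\Phi).\qquad∎$$

**Proof of Corollary 1.** The cone $\mathcal C=\{y:\cos(h_0,y)\ge T\}$ is the intersection of the half-spaces $a\cdot y\ge0$ over the vectors $a$ in the statement. These vectors span $\mathbb R^d$, so $H_*>0$. Put $s_*=\|h_0\|\sqrt{1-T^2}/H_*$.

If $s>s_*$, some set $h_0+s\mathcal Z_v$ contains a point outside the closed cone $\mathcal C$. Theorem 2(ii) then gives $\epsilon_L^*\le s^2/\log^2L$ for large $L$.

If $s<s_*$, every set $h_0+s'\mathcal Z_v$ with $s'\le s$ lies in the interior of $\mathcal C$. Suppose that the radius $s^2/\log^2L$ failed for arbitrarily large $L$. Along a subsequence of the failing attacks, both $v_L$ and $\sqrt{\epsilon_L}\log L$ converge, which contradicts Theorem 2(i). ∎

**The example $x=\mathbf 1$.** Let $d\ge8$, $r\le1$ and $a=v=(e_1-e_2)/\sqrt2$. Constants are again absolute. Then
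$$a\cdot(u\odot Y)=(u\cdot v)\big(1+r(u_1+u_2)\big).$$
On $\Sigma$ we have $u=-\frac rd\mathbf 1+\sqrt{1-r^2/d}\,\omega$, with $\omega$ uniform on the unit sphere of $\mathbf 1^\perp$. The symmetry $\omega\mapsto-\omega$ gives
$$H(a,v)\ge\kappa\,(1-2r^2/d)\,\mathbb E_\Sigma|u\cdot v|^{3/2}\ge c\,(d/r)^{3/2}d^{-3/4}=c\,\sigma^{-3/2}.$$

### A.4 Proof of Theorem 3

In this proof $X=x+\eta$.

**(b) implies (a).** IG is invariant under rescaling the coordinates, and translating $\mathcal S$ amounts to translating $x$. So let $\mathcal S=[-\beta,\beta]^d$ and $\|x\|_\infty\le R$. Put
$$A'=1+R/\beta,\qquad \alpha_0=\min(1,1/(L\beta)),\qquad \Lambda'=1+\log(1/\alpha_0).$$

The range $\alpha\le\alpha_0$ contributes the average of a vector field of norm at most $A'$. A shift by $\delta$ replaces at most a fraction $\|\delta\|_1/(2\beta)$ of the cube. This part is therefore $A'\sqrt d/\beta$-Lipschitz.

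For the other scales, write $f_\alpha=f(\alpha\,\cdot)$. Integration by parts in the coordinate $i$ gives
$$
\mathbb E[X_i\partial_if_\alpha(X)]=\sum_\pm\pm\frac{x_i\pm\beta}{2\beta}\,\mathbb E[f_\alpha(X)\mid X_i=x_i\pm\beta]-\mathbb Ef_\alpha(X).\tag{12}
$$
The remaining part of $h_i$ is the integral of (12) against $d\alpha/\alpha$ over $[\alpha_0,1]$.

For $j\ne i$, every expectation on the right averages the coordinate $j$ over an interval of length $2\beta$. The $(i,j)$ entry of the Jacobian is thus at most $CA'\Lambda'/\beta$ in absolute value.

For $j=i$, the only further terms are $\pm\frac1{2\beta}\mathbb E[X_i\partial_if_\alpha\mid X_i=x_i\pm\beta]$. In these we substitute
$$X_i\partial_if_\alpha=\alpha\partial_\alpha f_\alpha-\sum_{j\ne i}X_j\partial_jf_\alpha .$$
The first term integrates in $\alpha$ to at most $1$ in absolute value. Each of the others has conditional mean at most $2A'$ in absolute value, by (12) in the coordinate $j$. So the diagonal entries are $O(dA'\Lambda'/\beta)$, and so is the operator norm.

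**(a) implies (b).** We first reduce to planar sections, and then show that they are rectangles.

*Step 1: a bound without $L$.* Let $\phi$ be smooth on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $0$, and valued in $[0,1]$. The function $\phi(y)\min(1,n\|y\|)$ has Lipschitz constant $O(n)$, and its IG satisfies
$$g_1(y)=y_1\partial_1\phi(y)\,\log_+(n\|y\|)+O(1).$$
Divide (a) by $\log n$ and let $n\to\infty$. It follows that $x\mapsto\mathbb E[X_1\partial_1\phi(X)]$ is $C_R$-Lipschitz on $\|x\|\le R$, for every such $\phi$.

*Step 2: planar sections.* Write $y=(\lambda\rho,\rho\omega)$ with $\rho>0$, $\lambda\in\mathbb R$ and $\omega\in S^{d-2}$. Then $\phi=\phi(\lambda,\omega)$ and
$$y_1\partial_1=\lambda\partial_\lambda,\qquad \partial_1=\rho^{-1}\partial_\lambda,\qquad dy=\rho^{d-1}d\rho\,d\lambda\,d\omega.$$
Consequently
$$
\partial_{x_1}\mathbb E[X_1\partial_1\phi(X)]=\frac1{|\mathcal S|}\iint\partial_\lambda(\lambda\partial_\lambda\phi)\,p\;d\lambda\,d\omega,\qquad p(\lambda)=\int_0^\infty\rho^{d-2}\,1_{x+\mathcal S}(\lambda\rho,\rho\omega)\,d\rho .
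$$

Let $\Theta(x,\omega)\in[0,\infty]$ be the total variation of the distribution $(\lambda p')'$. No derivative in $\omega$ occurs above, so the test function can be optimized for each $\omega$ separately. Step 1 therefore gives
$$\int\Theta(x,\omega)\,d\omega\le2C_R|\mathcal S|\qquad\text{for }\|x\|<R.$$
When $\Theta$ is finite, $\lambda p'$ has bounded variation. Its limit at $+\infty$ is $0$, because $p$ is bounded. Hence $|\lambda p'|\le\Theta$ almost everywhere.

The function $p$ depends only on the section of $\mathcal S$ by the plane through $o=-x$ parallel to $e_1$ and $\omega$, and on the position of $o$ in that plane. By Fubini's theorem, for almost every such plane, $\Theta$ is a locally integrable function of $o$ in the plane.

*Step 3: the sections are rectangles.* Take such a plane meeting the interior of $\mathcal S$, and call the section $S_0$. Draw $\omega$ horizontally and $e_1$ vertically. Suppose that $S_0$ is not a rectangle with sides in these directions. After a vertical reflection if necessary, its upper boundary has a tangent line of slope $\lambda_0\neq0$ at a point $P$ whose abscissa is not extreme. Fix a point $P'\in S_0$ strictly below this line.

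Place $o$ to the left of $S_0$, at horizontal distance between $1$ and $2$ from it, and at a small vertical distance $\varepsilon$ below the tangent line. Let $\rho_P\ge1$ be the horizontal distance from $o$ to $P$. The ray $oP$ has slope $\lambda_1=\lambda_0+\varepsilon/\rho_P$. It crosses the interior of $S_0$ in a chord whose right end is $P$.

Lower the slope by $\tau\to0$. By differentiability at $P$, the right end moves right by $(1+o(1))\,\tau\rho_P^2/\varepsilon$. The left end moves right by at most $C\tau$, with $C$ independent of $\varepsilon$. Indeed, the segment from that end to $P'$ lies in $S_0$, and $P'$ stays a fixed distance below the ray. Thus, for some $c>0$,
$$p(\lambda_1-\tau)-p(\lambda_1)\ge(c/\varepsilon-C)\,\tau\qquad\text{for small }\tau.$$
Since $p$ is continuous near $\lambda_1$ and $\lambda_0\ne0$, we get $\Theta\ge c'/\varepsilon$ for small $\varepsilon$. This is not locally integrable in $o$, a contradiction.

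Sections through the interior depend continuously on the plane, so all such sections parallel to $e_1$ are rectangles. Any two interior points $y,y'$ lie in one of them, and hence $(y_1',y_2,\dots,y_d)\in\mathcal S$. So $\mathcal S$ is the product of an interval in the first coordinate with a body in the others. The same argument applies to every coordinate, and $\mathcal S$ is a box. ∎

### A.5 Proof of Proposition 1

By Lemma 1, the bias is the projection of the contribution of $\alpha<\alpha_0$. Its inner product with a unit vector $a\perp\mathbf 1$ is at most
$$\alpha_0L\,\mathbb E\|D(x+\eta)\|\le\alpha_0L\sigma A=\tau .$$
Next,
$$\frac{d^2}{r^2}\,\mathbb E\|u\odot Y\|^2=\frac{d^2}{r^2}\Big(\frac{\|x\|^2}d+\frac{3r^2}{d+2}\Big)\le3dA^2 .$$
So $(\mathbb E\|\hat h\|^2)^{1/2}\le1+\sqrt d\,A\log(1/\alpha_0)$. Averaging $n$ independent copies divides the variance by $n$. ∎
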